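\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\epsilon}
\newcommand{\bg}{\bar\gamma}
\newcommand{\Elim}{\mbox{\sc Action-Elimination}}

\title{Stochastic games of bounded treewidth with a constant\\ discount factor can be solved exactly in near-linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Hansen, Miltersen and Zwick showed that strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. Their analysis pays for a pass over the whole game each time it gets rid of a single action. The resulting bound, like its later improvements, is at least quadratic even when a pair of strategies can be evaluated in linear time. We show that this loss can be avoided. First, for every game with $m$ actions and a constant discount factor, we give an exact elimination algorithm in which each action has a non-negligible modified cost in only $O(\log m)$ rounds. Second, we use it to solve games of bounded treewidth \emph{exactly} and \emph{deterministically} in $O(m\log^3 m)$ arithmetic operations. For Markov decision processes, and for games of bounded out-degree, the bound is $O(mw^2\log^3 m)$ for every treewidth~$w$. With a bounded number of actions per state, this is the cost of evaluating one policy by sparse Gaussian elimination, up to logarithmic factors.
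\end{abstract}

\section{Introduction}

\emph{2-player Turn-Based Stochastic Games} (2TBSGs), a subclass of the games of Shapley \cite{Shapley}, model sequential decisions made in the presence of both chance and an adversary. Removing the adversary gives \emph{Markov Decision Processes} (MDPs). We consider the \emph{exact} solution of such games with $n$ states, $m$ actions and discount factor~$\gamma$. We write $H=\lceil 1/(1-\gamma)\rceil$.

Ye \cite{Ye05,Ye11} proved that MDPs can be solved in strongly polynomial time when $\gamma$ is fixed. Hansen, Miltersen and Zwick \cite{HMZ} extended this to 2TBSGs. They showed that within every $O(H\log(nH))$ iterations of \emph{strategy iteration}, some action is abandoned for good. Scherrer \cite{Scherrer}, for MDPs, and Akian and Gaubert \cite{AG}, for games, reduced the total number of iterations to $O(mH\log H)$. Recently, Graur, Sidford and Tu \cite{GST} obtained faster exact algorithms for MDPs by discarding actions explicitly. Their deterministic algorithm uses $O(m)$ rounds and their randomized algorithm uses $\tilde O(n)$ rounds, each consisting of a policy evaluation and an approximate solution of the whole MDP. For fixed $\gamma$, the randomized algorithm takes $\tilde O(mn^2+n^{\omega+1})$ time, where $\omega$ is the matrix multiplication exponent. Polynomial time algorithms for a discount factor that is part of the input have also been announced (see Fearnley \cite{Fearnley}), but they do not give near-linear bounds.

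The argument of \cite{HMZ} pays a \emph{global} price for a \emph{local} gain: every state is evaluated, and every action is inspected, in order to dispose of one action. Is this necessary? In particular, \emph{if the linear systems of a game are easy, is the game itself about as easy?}

The natural test case is that of games of small \emph{treewidth} $w$. These include queueing and inventory models with bounded jumps, and games played on tree-like or series-parallel networks. Gaussian elimination evaluates a pair of strategies in such a game in $O(nw^2)$ operations. Asadi \emph{et al.}\ \cite{Asadi} used this to speed up each iteration of policy iteration. Combined with the bounds above, it gives $\tilde O(mn)$ time for MDPs when $w$ and $\gamma$ are constant, and we are not aware of a better bound for MDPs or games. Chatterjee \emph{et al.}\ \cite{CMSS} solved games of bounded treewidth in quasi-polynomial time, with no assumption on discounting. Dong, Lee and Ye \cite{DLY} solved linear programs of small treewidth to accuracy $\eps$ in $\tilde O(nw^2\log(1/\eps))$ time. This does not give a near-linear exact algorithm, as the quality of two actions may differ by $\gamma^{\Omega(n)}$ even when the costs are small integers.

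We answer the question affirmatively for these games. We give a deterministic algorithm that finds the values and all optimal actions of a 2TBSG in $mH^{O(w)}\log^3m$ arithmetic operations, for arbitrary real costs and probabilities. For MDPs it uses only $O(mw^2H^5\log^3 m)$ operations. For games of constant out-degree and constant discount factor it uses $O(mw^2\log^3m)$ operations. The bound for MDPs is of interest even for $w=n-1$, that is, with no structural assumption. For fixed $\gamma$ it gives a deterministic $\tilde O(mn^2)$ algorithm, which removes both the randomization and the $n^{\omega+1}$ term from the bound of \cite{GST}.

Our main step applies to \emph{all} 2TBSGs. It concerns the \emph{flux} of \cite{HMZ}, the expected discounted number of times an action is played. We evaluate a mixed strategy profile that approximately maximizes the \emph{entropy} of the play over the actions not yet discarded. Discarding actions lowers the entropy of each state in proportion to the flux sent from that state through these actions. The entropy is only $O(H\log m)$ to begin with. It follows that each state is evaluated with an error comparable to the current scale in only a few rounds. In a typical round, therefore, almost all modified costs are negligible. The treewidth is used only to find and process the remaining ones.

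Several ingredients are borrowed. Action elimination goes back to MacQueen \cite{MacQueen}. Eliminating variables scale by scale, using approximate solutions, is the approach of Tardos \cite{Tardos}, Ye \cite{Ye05} and Graur \emph{et al.}\ \cite{GST}. The entropy recursion is that of Ziebart, Bagnell and Dey \cite{ZBD}. We use it as a potential, in the manner of the weighted majority algorithm \cite{LW}, and maintain it lazily, in the manner of Even and Shiloach \cite{ES}. Maintaining Gaussian elimination along a shallow tree, and searching the tree for large coordinates, are also central to \cite{DLY}.

Section~\ref{S-games} defines the games and their width, and Section~\ref{S-basic} collects standard facts. Section~\ref{S-entropy} constructs the mixed profile. Section~\ref{S-elim} presents the elimination algorithm and its analysis for general games. Section~\ref{S-main} proves the near-linear bounds, and Section~\ref{S-concl} lists some open problems.

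\section{2-player turn-based stochastic games and their width}\label{S-games}

\begin{definition}[\bf Games]
A 2TBSG has a set of states $S=S_1\cup S_2=[n]$, partitioned between two players, a set $A$ of $m\ge2$ actions, and a discount factor $0<\gamma<1$. An action $a$ has a state $s(a)$ at which it is played, a cost $c_a\in\RR$, and a probability row vector $P_a\in\RR^n$ that determines the next state. Every state has at least one action. Player~1 minimizes, and player~2 maximizes, the expected total discounted cost. The game is an \emph{MDP} if one of the players has only one action at each of his or her states. The \emph{out-degree} of a state $i$ is the number of pairs $(a,j)$ with $s(a)=i$ and $P_{a,j}>0$.
\end{definition}

Note that $H\ge2$ is an integer and that $1+\gamma H\le H$. For $B\subseteq A$ we let $B_i=\{a\in B\mid s(a)=i\}$. We call $B$ \emph{admissible} if $B_i\ne\emptyset$ for every~$i$.

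\begin{definition}[\bf Value iteration operators, modified costs]
For an admissible set $B$, a cost vector $f$ and $v\in\RR^n$, let
\[
(T_{B,f}\,v)_i=\begin{cases}\min_{a\in B_i} (f_a+\gamma P_av), & i\in S_1,\\ \max_{a\in B_i} (f_a+\gamma P_av), & i\in S_2,\end{cases}
\qquad\qquad f^v_a=f_a-v_{s(a)}+\gamma P_av .
\]
\end{definition}

The operator $T_{B,f}$ is monotone and is a $\gamma$-contraction in the maximum norm. Its unique fixed point has norm at most $H\|f_B\|_\infty$. The fixed point $v^*$ of $T_{A,c}$ is the value vector of the game. We put $c^*=c^{v^*}$ and call an action $a$ \emph{optimal} if $c^*_a=0$. Every state has an optimal action, and choosing one at each state gives optimal strategies for both players. Also, $c^*_a\ge0$ if $s(a)\in S_1$, and $c^*_a\le0$ if $s(a)\in S_2$. Proofs of these facts can be found in \cite{HMZ}.

\begin{definition}[\bf Mixed profiles, flux]
A \emph{mixed profile} $\mu$ on $B$ gives a probability distribution $(\mu_a)_{a\in B_i}$ for every state $i$. Its value vector $v_\mu$ is the unique solution $u$ of the equations $\sum_{a\in B_i}\mu_ac^u_a=0$, $i\in S$. The \emph{flux} $x_{i,a}$ is the expected discounted number of times that $a$ is played when the play starts at $i$ and follows~$\mu$.
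\end{definition}

\begin{definition}[\bf Width]
The \emph{scope} of an action $a$ is $e(a)=\{s(a)\}\cup\{j\mid P_{a,j}>0\}$. A \emph{tree decomposition} of the game is a tree whose nodes carry sets of states, called bags, such that every scope is contained in a bag, and the bags containing any given state form a subtree. It has \emph{width} $w$ if all bags have size at most $w+1$.
\end{definition}

The least possible width is the treewidth of the graph in which every scope is made a clique. If the bipartite graph of states and actions has treewidth $w'$, and each action has at most $b$ successors, then there is a decomposition of width less than $(b+1)(w'+1)$: replace each action in a bag by its scope.

We assume that the input includes a decomposition of width $w\ge1$ with $O(n)$ nodes. If it does not, one of width $O(w)$ can be found in $2^{O(w)}n$ time \cite{Korhonen}, and one of width $O(w^2)$ in $w^{O(1)}n\log n$ time \cite{Fomin}. Additions, subtractions, multiplications, divisions and comparisons take unit time.

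\section{Basic results}\label{S-basic}

\begin{lemma}\label{L-shift}
Suppose that $B$ contains all optimal actions, and let $u\in\RR^n$ and $\delta>0$. Then $(v^*-u)/\delta$ is the fixed point of $T_{B,\,c^u/\delta}$, and $\|c^*_B\|_\infty\le 2H\|c^u_B\|_\infty$.
\end{lemma}

\begin{proof}
We have $T_{B,c}\,v^*=v^*$ and $T_{B,c}(u+\delta z)=u+\delta\,T_{B,\,c^u/\delta}\,z$. This gives the first claim, and hence $\|v^*-u\|_\infty\le H\|c^u_B\|_\infty$. For $a\in B$ we get
\[
|c^*_a|\;\le\;|c^u_a|+(1+\gamma)\|v^*-u\|_\infty\;\le\;(1+H+\gamma H)\|c^u_B\|_\infty\;\le\;2H\|c^u_B\|_\infty.\qedhere
\]
\end{proof}

\begin{lemma}\label{L-flux}
For every mixed profile $\mu$ on $B$ and every state $i$,
\[
(v_\mu-v^*)_i=\sum_{a\in B}x_{i,a}c^*_a\qquad\text{and}\qquad \sum_{a\in B}x_{i,a}\le H .
\]
\end{lemma}

\begin{proof}
The vector $v_\mu-v^*$ satisfies the equations that define the value of $\mu$ under the costs $c^*$. The total flux is $\sum_{k\ge0}\gamma^k\le H$.
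\end{proof}

We use the tree decomposition in the following form. Consider a rooted binary tree whose leaves are the actions. For a node $t$, let $A(t)$ be the set of actions below $t$, and let $S(t)$ be the union of their scopes. The \emph{boundary} $\partial t$ consists of the states of $S(t)$ that also lie in the scope of an action outside $A(t)$. The other states of $S(t)$ form the \emph{interior} $I(t)$. All actions of an interior state belong to $A(t)$, and the root has an empty boundary.

Let $V(t)=\partial t'\cup\partial t''$ if $t$ has children $t',t''$, and let $V(t)=e(a)$ if $t$ is the leaf $a$. Then $\partial t\subseteq V(t)$. We say that the states of $J(t)=V(t)\setminus\partial t$ are \emph{eliminated} at $t$. For an inner node, $I(t)$ is the disjoint union of $I(t')$, $I(t'')$ and $J(t)$. Every state is eliminated at exactly one node. The next lemma is a version of the balancing result of Bodlaender and Hagerup \cite{BH}.

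\begin{lemma}\label{L-tree}
In $O(mw\log m)$ time we can construct such a tree, of depth $O(\log m)$, with $|V(t)|=O(w)$ for every node $t$.
\end{lemma}

\begin{proof}
Attach a leaf for each action to a bag containing its scope. By duplicating bags, make the decomposition a tree of maximum degree three with $O(m)$ nodes. We split this tree recursively into subtrees, each with at most four \emph{exits}, that is, edges leaving it.

If a subtree has at most three exits, cut an edge that leaves a constant fraction of its nodes on each side. If it has four, cut an edge that leaves two of these exits on each side. Such an edge exists because the degrees are at most three, and both parts then have three exits. The recursion has depth $O(\log m)$. In the recursion tree, remove the parts that contain no action and contract the nodes that have one child.

A boundary state of a part lies in the bag at the inner end of one of its exits, so $|\partial t|\le4(w+1)$. The boundaries are computed bottom-up, by counting the scopes that contain each state.
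\end{proof}

\section{Entropy weights}\label{S-entropy}

In this section $B$ is an admissible set that starts as $A$ and loses actions over time. We maintain a mixed profile on $B$ that changes rarely and sends little flux through the actions about to be lost. The costs, and the owners of the states, play no role here.

The uniform profile does not have this property. Take a complete binary tree of depth $k$, with an action from each inner state to each of its children. Delete actions recursively: first inside the left subtree, then the left action of the root, and then inside the right subtree. Let $F_k$ be the total flux from the root through the deleted actions, each measured just before its deletion. Then $F_k=\frac\gamma2F_{k-1}+\frac12+\gamma F_{k-1}$, which is polynomially large in the size of the tree when $\gamma>2/3$.

We use the parameters
\[
\bg=1-\frac1{2H},\qquad \rho=1+\frac1{2H},\qquad \beta=1+\frac1{20H^2},\qquad L=2H\lceil\log_\beta m\rceil=O(H^3\log m).
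\]
Note that $\gamma\rho\le\bg$.

\begin{definition}[\bf Levels and weights]\label{D-weights}
Each state $i$ has an integer \emph{level} $\phi_i$, initially $L$. For $a\in B$ and $i\in S$, let
\[
\lambda_a=\beta^{\lfloor\bg P_a\phi\rfloor},\qquad Z_i=\sum_{a\in B_i}\lambda_a,\qquad \mu_a=\lambda_a/Z_{s(a)} .
\]
To \emph{restore} the weights, repeat the following step for as long as possible: choose a state $i$ with $Z_i\le\beta^{\phi_i-1}$, and decrease $\phi_i$ by one.
\end{definition}

\begin{lemma}\label{L-levels}
After each restoration, $\beta^{\phi_i-1}<Z_i\le\beta^{\phi_i}$ for every $i$. Over the whole sequence of deletions, each weight $\lambda_a$ changes at most $L$ times, and the restorations take $O(mwL)$ operations.
\end{lemma}

\begin{proof}
Initially $Z_i\le m\beta^{\bg L}\le\beta^L$. The sums $Z_i$ never increase, so the rule preserves $Z_i\le\beta^{\phi_i}$. The other inequality is the stopping condition.

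While $\phi\ge0$ we have $Z_i\ge1$, so a level equal to $0$ is never decreased. The levels, and the exponents $\lfloor\bg P_a\phi\rfloor$, are therefore non-increasing integers in $[0,L]$. Decreasing $\phi_j$ affects only the actions with $P_{a,j}>0$, and lowers the exponent of each by at most one. It thus takes constant time per such action. There are at most $m(w+1)$ pairs $(a,j)$ with $P_{a,j}>0$.
\end{proof}

The levels approximate the following quantities, which are used only in the analysis.

\begin{definition}[\bf Entropy vectors]
For an admissible set $B$, let $\Psi^B$ be the fixed point of the operator
\[
(\mathcal S_B\psi)_i=\ln\sum_{a\in B_i}\exp(\bg P_a\psi).
\]
Let $\mu^B$ be the mixed profile on $B$ given by $\mu^B_a=\exp\bigl(\bg P_a\Psi^B-\Psi^B_{s(a)}\bigr)$.
\end{definition}

The operator $\mathcal S_B$ is monotone, and adding $\alpha$ to all coordinates of $\psi$ adds $\bg\alpha$ to all coordinates of $\mathcal S_B\psi$. It is therefore a $\bg$-contraction. It maps the box $[0,2H\ln m]^n$ into itself, and it is monotone in $B$. Hence
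\begin{equation}\label{E-range}
0\;\le\;\Psi^{B'}\;\le\;\Psi^B\;\le\;2H\ln m\qquad\text{for admissible }B'\subseteq B .
\end{equation}

\begin{lemma}\label{L-ratio}
After each restoration, $\mu_a\le\rho\,\mu^B_a$ for every $a\in B$.
\end{lemma}

\begin{proof}
Let $\eta=\ln\beta\le1/(20H^2)$ and $\psi=\eta\phi$. We have $Z_i\le\exp((\mathcal S_B\psi)_i)\le\beta Z_i$, so Lemma~\ref{L-levels} gives $\|\mathcal S_B\psi-\psi\|_\infty\le\eta$. By contraction, $\|\psi-\Psi^B\|_\infty\le2H\eta$. Using Lemma~\ref{L-levels} again,
\[
\mu_a\;\le\;\exp(\bg P_a\psi-\psi_{s(a)}+\eta)\;\le\; e^{(4H+1)\eta}\mu^B_a\;\le\; e^{1/(4H)}\mu^B_a\;\le\;\rho\,\mu^B_a .\qedhere
\]
\end{proof}

The next lemma shows that lost flux is paid for by lost entropy, separately for each starting state.

\begin{lemma}\label{L-entropy}
Let $x$ be the flux of $\mu$ after the weights are restored for $B$. Then, for every admissible $B'\subseteq B$ and every state $i$,
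\[
\sum_{a\in B\setminus B'}x_{i,a}\;\le\;2H\,\bigl(\Psi^B_i-\Psi^{B'}_i\bigr).
\]
\end{lemma}

\begin{proof}
Let $\Delta=\Psi^B-\Psi^{B'}\ge0$ and $h_i=1-e^{-\Delta_i}$, so that $0\le h\le\Delta$. Dividing the equation $\exp(\Psi^{B'}_i)=\sum_{a\in B'_i}\exp(\bg P_a\Psi^{B'})$ by $\exp(\Psi^B_i)$ gives
\[
1-h_i\;=\;\sum_{a\in B'_i}\mu^B_a\exp(-\bg P_a\Delta)\;\le\;\sum_{a\in B'_i}\mu^B_a\,(1-\bg P_ah).
\]
The inequality is Jensen's, for the distribution that puts mass $\bg P_{a,j}$ on $\Delta_j$ and mass $1-\bg$ on~$0$. As $\sum_{a\in B_i}\mu^B_a=1$, this says that
\[
h_i\;\ge\;\sum_{a\in B_i\setminus B'_i}\mu^B_a+\bg\sum_{a\in B'_i}\mu^B_aP_ah .
\]
Let $b_i=\sum_{a\in B_i\setminus B'_i}\mu_a$, and let $M$ be the substochastic matrix with rows $M_i=\sum_{a\in B'_i}\mu_aP_a$. Lemma~\ref{L-ratio} and the inequality $\gamma\rho\le\bg$ now give
\[
h\;\ge\;b/\rho+\gamma Mh .
\]
On the other hand, the vector $y$ with entries $y_i=\sum_{a\in B\setminus B'}x_{i,a}$ satisfies $y_i=b_i+\gamma\sum_{a\in B_i}\mu_aP_ay$. Its entries are at most $H$, so
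\[
y\;\le\;(1+\gamma H)\,b+\gamma My\;\le\;Hb+\gamma My .
\]
Thus $g=\rho Hh-y$ satisfies $g\ge\gamma Mg$. Iterating this inequality gives $g\ge0$. Hence $y\le\rho Hh\le2H\Delta$.
\end{proof}

\section{Action elimination}\label{S-elim}

The algorithm is given in Figure~\ref{F-alg}, where $\eps=1/(100H)$. It maintains a set $B$ of surviving actions and a \emph{scale} $\delta$. Each pass through steps 2--7 is a \emph{round}. The vectors $u$ and $z$ need not be written down; their implementation is the subject of Section~\ref{S-main}. Nothing in the present section depends on the width.

\begin{figure}[t]
\centering
\fbox{\parbox{0.92\textwidth}{
\textbf{Function} $\Elim$
\begin{enumerate}\setlength{\itemsep}{1pt}
\item Set $B\gets A$ and $\delta\gets\infty$.
\item Restore the weights. Let $u=v_\mu$ and $q=\sum_{a\in B}(c^u_a)^2$.
\item If $q=0$, return $B$ and $u$.
\item Find $\nu$ with $\sqrt q\le\nu\le2\sqrt q$, and set $\delta\gets\min\{\delta/2,\;2H\nu\}$.
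\item Find $X=\{a\in B\mid |c^u_a|>\eps\delta\}$. Let $\hat c_a=c^u_a/\delta$ for $a\in X$, and $\hat c_a=0$ otherwise.
\item For some $z$ with $\|z-(v^*-u)/\delta\|_\infty\le\frac1{10}$, find $D=\{a\in B\mid |\hat c^{\,z}_a|>\frac14\}$.
\item Set $B\gets B\setminus D$ and go to step 2.
\end{enumerate}}}
\caption{The elimination algorithm.}\label{F-alg}
\end{figure}

In a given round, after step 4, we write
\[
\bar c=c^u/\delta,\qquad z^*=(v^*-u)/\delta,\qquad \hat T=T_{B,\hat c}.
\]
Directly from the definitions,
\begin{equation}\label{E-bar}
\bar c_a\;=\;c^*_a/\delta+z^*_{s(a)}-\gamma P_az^* .
\end{equation}

\begin{lemma}\label{L-inv}
The set $B$ always contains all optimal actions. After step 4 of each round,
\[
\|c^*_B\|_\infty\le\delta,\qquad \|z^*\|_\infty\le H,\qquad \|\bar c_B\|_\infty\le2H,\qquad \|\hat Tz^*-z^*\|_\infty\le\eps .
\]
If the algorithm stops, it returns the set of optimal actions and the vector $v^*$.
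\end{lemma}

\begin{proof}
We use induction on the rounds. Suppose that a round starts with all optimal actions in $B$, and with $\|c^*_B\|_\infty\le\delta/2$. If $q=0$, Lemma~\ref{L-shift} gives $u=v^*$ and $c^*_B=0$. Otherwise the same lemma gives $\|c^*_B\|_\infty\le2H\nu$, so $\|c^*_B\|_\infty\le\delta$ after step 4. The bound on $z^*$ follows from Lemma~\ref{L-flux}, and the bound on $\bar c$ from~\eqref{E-bar}. The last bound holds because $z^*$ is the fixed point of $T_{B,\bar c}$, and $\|\hat c_B-\bar c_B\|_\infty\le\eps$.

By~\eqref{E-bar}, in step 6 we have, for every $a\in B$,
\[
|\hat c^{\,z}_a-c^*_a/\delta|\;\le\;\eps+2\|z-z^*\|_\infty\;<\;\tfrac14 .
\]
Thus no optimal action belongs to $D$, and every action of $B\setminus D$ has $|c^*_a|\le\delta/2$.
\end{proof}

We use a superscript $r$ for the quantities of round $r$. Sums over $r$ range over the rounds that reach step~4. Let
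\[
K=16H^2\ln m .
\]

\begin{lemma}\label{L-total}
For every state $i$ we have $\sum_r|z^{*r}_i|\le K$. For every action $a$ we have $\sum_{r:\,a\in B^r}|\bar c^{\,r}_a|\le3K$.
\end{l0emma}

\begin{proof}
If the algorithm stops, continue the sequence $B^r$ by repeating its last term. Whether or not it stops, every non-optimal action eventually leaves $B^r$, by Lemma~\ref{L-inv} and because $\delta$ is at least halved in each round.

Let $a\in B^r$ be non-optimal, and let $j\ge1$ be the least integer with $a\notin B^{r+j}$. Then $|c^*_a|\le\delta^{r+j-1}\le2^{1-j}\delta^r$. Lemmas~\ref{L-flux} and~\ref{L-entropy} therefore give
\[
|z^{*r}_i|\;\le\;\sum_{j\ge1}2^{1-j}\sum_{a\in B^r\setminus B^{r+j}}x^r_{i,a}\;\le\;2H\sum_{j\ge1}2^{1-j}\bigl(\Psi^{B^r}_i-\Psi^{B^{r+j}}_i\bigr).
\]
For fixed $j$, the differences telescope when summed over $r$, and by~\eqref{E-range} their sum is at most $j\cdot2H\ln m$. Since $\sum_{j\ge1}j2^{1-j}=4$, the first claim follows.

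For the second claim, $|c^*_a|/\delta^r$ is at most $1$ while $a\in B^r$, and it at least doubles from round to round. Its sum over these rounds is thus at most $2$. By~\eqref{E-bar} and the first claim, the required sum is at most $2+K+\gamma K\le3K$.
\end{proof}

\begin{theorem}\label{T-sparse}
On every 2TBSG, each action belongs to $X$ in at most $3K/\eps=O(H^3\log m)$ rounds of $\Elim$. Furthermore,
\[
\sum_r q^r/(\delta^r)^2\;\le\;6HKm,
\]
and the algorithm stops after $O(mH^5\log m)$ rounds.
\end{theorem}

\begin{proof}
The first claim is immediate from Lemma~\ref{L-total}. So is the second, as $q/\delta^2=\sum_{a\in B}\bar c_a^{\,2}\le2H\sum_{a\in B}|\bar c_a|$. Step 4 ensures that $\delta\le4H\sqrt q$. Each round thus contributes at least $1/(16H^2)$ to the displayed sum, and at most $96H^3Km$ rounds reach step~4.
\end{proof}

\section{Near-linear bound}\label{S-main}

It remains to implement a round in time that depends on its few large modified costs, and not on the size of the game. We fix the tree of Lemma~\ref{L-tree} and begin with steps 2--5.

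\begin{lemma}\label{L-linear}
Let $B$ be an admissible set with positive weights $\lambda_a$, and let $u=v_\mu$. After $O(mw^2)$ operations of preprocessing, the following can be supported.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] Change a weight, or delete an action while keeping $B$ admissible, in $O(w^2\log^2m)$ operations.
\item[(b)] Compute $q$, and a number $\nu$ as in step 4, in $O(w^2\log m)$ operations.
\item[(c)] Given $\theta>0$, list the actions $a\in B$ with $|c^u_a|>\theta$, together with the numbers $c^u_a$, in $O((1+q/\theta^2)\,w^2\log m)$ operations.
\item[(d)] Compute $u$ in $O(mw^2)$ operations.
\end{enumerate}
\end{lemma}

\begin{proof}
The vector $u$ solves the equations $\sum_{a\in B_i}\lambda_ac^u_a=0$, $i\in S$. Their matrix is strictly diagonally dominant by rows, so all its principal submatrices are invertible. Hence, for each node $t$, every $\xi\in\RR^{\partial t}$ has a unique extension $u^\xi\in\RR^{S(t)}$ that satisfies the equations of the states in $I(t)$. Define
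\[
F_t(\xi)_i=\sum_{a\in B_i\cap A(t)}\lambda_a\,c^{u^\xi}_a\quad(i\in\partial t),\qquad\qquad Q_t(\xi)=\sum_{a\in B\cap A(t)}\bigl(c^{u^\xi}_a\bigr)^2 .
\]
We append to all argument vectors a coordinate $*$ equal to $1$. The affine map $F_t$ and the quadratic function $Q_t$ are then given by matrices of order $O(w)$.

At an inner node, let $N=F_{t'}+F_{t''}$ and $R=Q_{t'}+Q_{t''}$, padded with zeros to the index set $V(t)$. At a leaf $a\in B$, let $N$ be the map whose only nonzero row, indexed by $s(a)$, is $v\mapsto\lambda_ac^v_a$, and let $R$ be $v\mapsto(c^v_a)^2$. At a deleted leaf both are zero. Put $J=J(t)$ and $C=\partial t\cup\{*\}$. The rows of $N$ indexed by $J$ are the equations of the eliminated states, after the interiors of the children have been solved for. Since $u^\xi$ is unique, $N_{JJ}$ is invertible, and
\[
E_t=\begin{pmatrix}-N_{JJ}^{-1}N_{JC}\\ I\end{pmatrix},\qquad F_t=N_{\partial t}\,E_t,\qquad Q_t=E_t^TR\,E_t .
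\]
Here $N_{\partial t}$ consists of the rows indexed by $\partial t$, and $E_t$ maps $\xi$ to the restriction of $u^\xi$ to $V(t)$. We store all these matrices, including $N_{JJ}^{-1}$. Computing them takes $O((|J|+1)w^2)$ operations at a node. As $\sum_t|J(t)|=n$, the total is $O(mw^2)$.

An update affects only the nodes on the path from a leaf to the root. At the leaf, it changes $N$ and $R$ by matrices of rank at most one. Suppose that at some node $N$ becomes $N'=N+\sigma\tau^T$, and $R$ changes by a sum of $k$ given rank-one matrices. We update $N_{JJ}^{-1}$ by the Sherman--Morrison formula. The rows of $N'E'_t$ and of $NE_t$ indexed by $J$ vanish, so
\[
E'_t-E_t=\alpha\,(\tau^TE_t),\qquad F'_t-F_t=(\sigma_{\partial t}+N'_{\partial t}\,\alpha)\,(\tau^TE_t),\qquad\text{where }\alpha=\begin{pmatrix}-(N'_{JJ})^{-1}\sigma_J\\0\end{pmatrix}.
\]
Thus $E_t$ and $F_t$ change by rank-one matrices, and $Q_t$ changes by a sum of $k+2$ rank-one matrices. These are found with $O(k+1)$ matrix-vector products. Along the path $k=O(\log m)$, which proves~(a).

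Using the maps $E_t$, we can descend from the root in $O(w^2)$ operations per node. At each node reached we learn the restriction of $u$ to $V(t)$, and the number $q_t=\sum_{a\in B\cap A(t)}(c^u_a)^2$. At the root, $q_t=q$. Visiting all nodes proves~(d).

For (b), assume that $q>0$ and always move to the child with the larger $q_t$. We reach an action $a$ with $q/m^{O(1)}\le(c^u_a)^2\le q$. Starting from $\nu=|c^u_a|$, double $\nu$ until $\nu^2\ge q$.

For (c), explore the children of $t$ only if $q_t>\theta^2$. At each depth, at most $q/\theta^2$ nodes pass this test.
\end{proof}

We next implement step 6, first for arbitrary games. As only constant accuracy is required, the step reduces to a constraint satisfaction problem over a small domain. We solve it by standard dynamic programming on the tree \cite{DP}. The point is that $\hat c$ is almost entirely zero, so that almost all the tables remain valid when the scale changes.

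\begin{lemma}\label{L-tables}
For every 2TBSG, all executions of step 6 can be performed using a total of $mH^{O(w)}\log^2m$ operations.
\end{lemma}

\begin{proof}
Let $\Gamma=\eps\mathbb Z\cap[-H,H]$, a set of size $O(H^2)$. Call $z\in\Gamma^n$ \emph{valid} if $\|\hat Tz-z\|_\infty\le2\eps$. By Lemma~\ref{L-inv}, rounding $z^*$ to the nearest point of $\Gamma^n$ gives a valid vector. Conversely, a valid $z$ satisfies $\|z-z^*\|_\infty\le2\eps+\gamma\|z-z^*\|_\infty+\eps$, and hence $\|z-z^*\|_\infty\le3\eps H<\frac1{10}$. Any valid vector may therefore be used in step~6.

With respect to $z$, call an action $a\in B$
\begin{itemize}\setlength{\itemsep}{0pt}
\item \emph{consistent} if $s(a)\in S_1$ and $\hat c^{\,z}_a\ge-2\eps$, or if $s(a)\in S_2$ and $\hat c^{\,z}_a\le2\eps$;
\item \emph{tight} if $|\hat c^{\,z}_a|\le2\eps$, and \emph{large} if $|\hat c^{\,z}_a|>\frac14$.
\end{itemize}
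These properties depend only on the restriction of $z$ to $e(a)$. A vector is valid exactly when all actions of $B$ are consistent and every state has a tight action.

For each node $t$, each $\xi\in\Gamma^{\partial t}$ and each $W\subseteq\partial t$, we store a number $G_t(\xi,W)$. Consider the extensions of $\xi$ to $\Gamma^{S(t)}$ under which all actions of $B\cap A(t)$ are consistent, and every state of $I(t)\cup W$ has a tight action in $B\cap A(t)$. Then $G_t(\xi,W)$ is the least number of large actions in $B\cap A(t)$ under such an extension, or $\infty$ if there is none.

At a leaf, the table is computed by enumeration. At an inner node,
\[
G_t(\xi,W)=\min\;\bigl(G_{t'}(\zeta_{\partial t'},W')+G_{t''}(\zeta_{\partial t''},W'')\bigr).
\]
The minimum is over all $\zeta\in\Gamma^{V(t)}$ that extend $\xi$, and all $W'\subseteq\partial t'$ and $W''\subseteq\partial t''$ with $W\cup J(t)\subseteq W'\cup W''$. A table, together with its minimizers, is thus computed from the tables of the children in $H^{O(w)}$ operations.

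The single entry at the root is finite, and the stored minimizers define a valid vector $z$. To list its large actions, follow the minimizers downwards, skipping each subtree whose entry is $0$. This finds $D$ after visiting $O((1+|D|)\log m)$ nodes.

From round $r-1$ to round $r$, only the leaves in $X^{r-1}\cup D^{r-1}\cup X^r$ change. We recompute their tables and those of their ancestors. The sets $D^r$ are disjoint, and Theorem~\ref{T-sparse} bounds both $\sum_r|X^r|$ and the number of rounds by $O(mH^5\log m)$. The claim follows.
\end{proof}

For MDPs, and for games of small out-degree, the tables can be replaced by value iteration on sparse vectors.

\begin{lemma}\label{L-local}
All executions of step 6 can be performed using a total of $O(mwH^5\log m)$ operations if the game is an MDP, and a total of $mw\,d^{O(H\log H)}\log m$ operations if all out-degrees are at most $d$, where $d\ge2$.
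\end{lemma}

\begin{proof}
Let $\deg(i)$ be the number of actions whose scope contains $i$, so that $\sum_i\deg(i)\le m(w+1)$. Suppose that $z$ has support $U$. An action of $B\setminus X$ whose scope avoids $U$ has $\hat c_a+\gamma P_az=0$ and $\hat c^{\,z}_a=0$. For the other actions, these two numbers are computed by scanning $X$ and the actions whose scopes contain the states of $U$. The counts $|B_i|$ reveal which states also have an action of the first kind. Hence both $\hat Tz$, in sparse form, and the set $D$ defined by $z$ are found in
\begin{equation}\label{E-cost}
O\Bigl(1+|X|+\sum_{i\in U}\deg(i)\Bigr)
\end{equation}
operations.

Let $p=O(H\log H)$ be an integer with $\gamma^pH\le\frac1{20}$. In both cases we start from $z^0=0$, perform $p$ iterations, and use $z^p$. If $X=\emptyset$, all iterates will be zero and we skip the computation.

Suppose first that the game is an MDP. By symmetry, we may assume that player~2 has no choices. Then $c^*\ge0$, so $z^*\le0$ by Lemma~\ref{L-flux}. Let
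\[
z^{k+1}_i=\min\{0,\;(\hat Tz^k)_i+2\eps\}.
\]
If $z^k\ge z^*$, then monotonicity and Lemma~\ref{L-inv} give $(\hat Tz^k)_i+2\eps\ge z^*_i+\eps$. By induction, $z^k\ge z^*$ for all $k$, and $z^k_i\ne0$ only if $z^*_i<-\eps$. In addition, $z^{k+1}_i-z^*_i\le\gamma\|z^k-z^*\|_\infty+3\eps$. Hence
\[
\|z^p-z^*\|_\infty\;\le\;\gamma^pH+3\eps H\;<\;\tfrac1{10},
\]
as required. By Lemma~\ref{L-total}, each state belongs to the support of an iterate in at most $K/\eps$ rounds. Summing~\eqref{E-cost}, and using Theorem~\ref{T-sparse}, we get $O(p\,mw\,K/\eps)=O(mwH^5\log m)$ operations, plus a constant for each round.

Suppose now that the out-degrees are at most $d$. Let $z^{k+1}=\hat Tz^k$. Then $\|z^p-z^*\|_\infty\le\gamma^pH+\eps H<\frac1{10}$. A state $i$ belongs to the support of an iterate only if some action of $X$ can be played within $p$ steps from $i$. At most $d^{p+1}$ actions of the game can be played within $p$ steps from $i$, and each of them belongs to $X$ in at most $3K/\eps$ rounds. Summing~\eqref{E-cost} gives $O(p\,mw\,d^{p+1}K/\eps)$ operations, again plus a constant for each round.
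\end{proof}

\begin{theorem}\label{T-main}
Given a 2TBSG with $m$ actions and a tree decomposition of width $w$, the deterministic algorithm $\Elim$ finds the exact value vector and all optimal actions using
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(i)] $mH^{O(w)}\log^3m$ operations, for every game;
\item[(ii)] $O(mw^2H^5\log^3m)$ operations, if the game is an MDP;
\item[(iii)] $mw^2d^{O(H\log H)}\log^3m$ operations, if all out-degrees are at most $d$, where $d\ge2$.
\end{enumerate}
On rational inputs, all numbers computed have length polynomial in $H$ and the length of the input.
\end{theorem}

\begin{proof}
Correctness follows from Lemma~\ref{L-inv} and Theorem~\ref{T-sparse}. By Lemma~\ref{L-levels}, the weights are maintained in $O(mwL)$ operations, and there are at most $m(L+1)$ weight changes and deletions. Passing them to the structure of Lemma~\ref{L-linear} takes $O(mw^2H^3\log^3m)$ operations. By the same lemma, the rest of steps 2--5 takes
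\[
O\Bigl(\bigl(1+q/(\eps\delta)^2\bigr)\,w^2\log m\Bigr)
\]
operations in each round. By Theorem~\ref{T-sparse}, these add up to $O(mw^2H^5\log^2m)$. Adding the cost of step 6, from Lemma~\ref{L-tables} or Lemma~\ref{L-local}, gives the three bounds.

It remains to bound the lengths of the numbers. The weights are powers $\beta^k$ with $k\le L$. The matrices stored in Lemma~\ref{L-linear}, and the vectors $u$ and $c^u$, are determined by the input and the current weights through the solution of linear systems. By Cramer's rule they have polynomial length, regardless of the sequence of updates. The rank-one factors used in an update are obtained from these matrices by products of $O(\log m)$ terms. The scale $\delta$ is a number of the form $H|c^u_a|$, taken from some round, multiplied by a power of $2$ whose exponent is polynomially bounded. Finally, step 6 uses either points of $\Gamma$, or $p$ steps of value iteration starting from zero.
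\end{proof}

\section{Concluding remarks}\label{S-concl}

For a fixed discount factor, the exact solution of a game of bounded treewidth costs only a polylogarithmic factor more than reading it. The underlying reason, Theorem~\ref{T-sparse}, holds for all games: the elimination process may pass through linearly many scales, but each action needs attention at only logarithmically many of them.

We do not know whether a near-linear bound with polynomial dependence on $w$ holds for 2-player games of unbounded out-degree. The first argument of Lemma~\ref{L-local} relies on the errors $u-v^*$ having a common sign, which fails when both players have choices. It would also be interesting to make the dependence on $H$ polylogarithmic. Finally, nested dissection evaluates a pair of strategies in a planar game in $O(n^{3/2})$ operations, whereas Theorem~\ref{T-main} gives only $\tilde O(n^2)$ for planar games of bounded out-degree. Can these games, too, be solved for the price of a single evaluation?

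\end{document}
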